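# A Characterization of the Normal LARS<sub>D</sub> Programs Expressible in LDSR with Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leone, Manna, Morelli and Perri showed that the stream reasoning languages LARS and LDSR are incomparable, and translated some syntactic fragments. We give an exact criterion for all normal LARS programs with a single answer stream, including those that use unstratified negation or send information backwards in time. The constants are supplied in advance as a finite ordered set, and one translation must work for all such sets. We let the LDSR program *wait*, that is, use idle time points after each input. A translation of the current answers then exists precisely when the LARS program is causal and has polynomial VC dimension. Equivalently, it is causal and some randomized reasoner of unlimited computing power evaluates it with polynomial memory. The dimension criterion fails once a single non-normal rule is allowed. Without waiting, it is valid if PTIME = PSPACE, and only if PSPACE ⊆ P/poly. For stratified normal programs we also characterize expressibility without waiting under the bound and full output profiles.

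## 1 Introduction

A stream reasoner must answer queries about an ever longer history while remembering little of it. Rule languages approach this task in two ways. A LARS program [2] is interpreted over the whole stream, afresh at every evaluation point, and may read and derive atoms anywhere on the timeline. A program of LDSR, the language of the system I-DLV-sr [3], moves forward and sees only a fixed window of what it has derived. The former is a specification, while the latter is already an online algorithm. To ask which LARS programs LDSR can express is thus to ask which specifications can be run on a stream.

Leone, Manna, Morelli and Perri [1] set up this comparison for LARS<sub>D</sub>, the programs with a single answer stream. They proved the languages incomparable, translated three fragments of LARS<sub>D</sub>, and asked for larger ones. In their fragments information only flows forward. The same is true of Mantenoglou's translation of stratified plain LARS into Temporal Datalog [4] and of Chomicki's bounded history encoding [5]. Ronca et al. [6] admit backward rules, and study when answers become final and when facts can be dropped. On the negative side, communication arguments apply to particular queries, such as whether a state repeats [7]. Propositional LARS programs define regular languages [2], so the main difficulty lies in translations that do not depend on the constants. To our knowledge, no necessary and sufficient condition on individual programs has been published for such translations.

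We provide one for *normal* LARS<sub>D</sub> programs, over finite ordered sets of constants known in advance, when LDSR may use idle time points between inputs. There are just two obstructions. Either the current answer depends on future input, or the past can store superpolynomially many independent bits, any one of which a continuation can retrieve. In every other case a translation exists (Theorem 2). It comes from a deterministic evaluator whose stored memory is optimal up to a factor polynomial in the number of constants, even against randomized reasoners (Theorem 1).

We then show that normality cannot be dropped (Theorem 5), and that deciding whether waiting can be dropped would settle an open problem in complexity theory (Theorem 4). For stratified normal programs that never revise the past, no waiting is needed (Theorem 3).

The proofs use several known ideas. The memory lower bound is the VC argument of Kremer, Nisan and Ron [8]. The evaluator uses Littlestone's learning algorithm [9] as a compression scheme, in the spirit of Floyd and Warmuth [10]. Pairs of incompatible states come from the theory of self-verifying automata [11], local orderings of derivations from treewidth-based answer set solving [12], and saturation from [13]. The contribution is to show that a normal program with a single answer stream admits such a compression of its history, and that the compressed form can be updated in small space.

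## 2 Preliminaries

Predicates are *intensional*, *stream* or *background* predicates. A *stream* is a sequence $\langle S_0,\dots,S_n\rangle$ of sets of ground atoms. An *input stream* $I$ uses only stream predicates, and $I_{|t}=\langle I_0,\dots,I_t\rangle$. Each program comes with a fixed finite set of predicates.

A *context* is a pair $\kappa=(C,B)$. Here $C=\{c_1,\dots,c_N\}$, with $N\ge2$, is the set of constants, those of the LARS program being listed first. The set $B$ consists of background atoms over $C$, and its reserved predicates *first*, *next* and *last* describe the order $c_1,\dots,c_N$. All streams and groundings are over $C$. Algorithms receive relations as bit strings in this order. Polynomials $\mathrm{poly}(N)$ may depend on the program, but never on the length of the stream.

### 2.1 LARS syntax and semantics

A *time term* $\tau$ is a number or has the form $T+k$, with $T$ a time variable and $k\in\mathbb Z$. As in [1], windows are time-based and time variables are not arguments of atoms. Formulas are built from atoms and comparisons $\tau\le\tau'$ by the Boolean connectives and the operators below. A formula is evaluated at a point $i$ of an interval $[l,h]$:

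- an atom holds if it belongs to $S_i\cup B$;
- $\Diamond\alpha$ and $\Box\alpha$ hold if $\alpha$ holds at some, respectively every, point of $[l,h]$;
- $@_\tau\alpha$ holds if $\tau\in[l,h]$ and $\alpha$ holds at $\tau$;
- $\boxplus^w\alpha$ evaluates $\alpha$ with the interval $[\max(l,i-w),i]$, and $\triangleright\alpha$ evaluates it with $[0,n]$.

A rule $\alpha\leftarrow\beta_1,\dots,\beta_m$ is read as an implication at the *evaluation point* $t$, with interval $[0,n]$. Grounding replaces variables by constants and time variables by time points. Instances with a head $@_\tau a$ that points outside the timeline are discarded.

Consider the streams that add only intensional atoms to $I$. The *reduct* for such a stream consists of the ground rules whose bodies it satisfies. The stream is an *answer stream* if it is minimal among these streams as a model of its reduct. A program $P$ is in LARS<sub>D</sub> if it has exactly one answer stream $AS(P,I,t)$ for every context, $I$ and $t$.

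**Definition 1.** A formula is *positive* if no intensional atom occurs under $\neg$ or in the antecedent of an implication. A program is *normal* if every head is $a$ or $@_\tau a$ for an intensional atom $a$, and every body formula is positive or the negation of a positive formula. A normal program is *stratified* if no cycle of predicate dependencies passes through a negated formula.

Normal programs may nest operators, use several time variables, and derive atoms in the past or the future. Rules such as $\Box(a\leftarrow\beta\wedge\neg\beta')$, used in [1], are not literally normal. Their normal counterpart is $@_Ta\leftarrow @_T\beta,\neg@_T\beta'$.

### 2.2 LDSR syntax and semantics

An LDSR rule is either *permanent*, `a :- l1,...,lb`, or *temporary*, marked by `#temp`. A streaming literal tests how often an atom was true at a fixed finite set of distances in the past. Our constructions need only the literals `a` (true now) and `a in {1}` (true at the previous point, if there is one), and their negations. Programs are safe and stratified, so recursion never passes through negation, even across time points. Built-ins and aggregates are allowed, but create no constants outside $C$.

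At time $t$ the strata are applied in order to $I_t\cup B$. The result is the *streaming model* at $t$. Its *permanent part* consists of $I_t\cup B$ and the heads of the applicable permanent rules. Later time points see only the permanent part.

## 3 Framework

Let $P\in$ LARS<sub>D</sub> and $AS(P,I,t)=\langle A_0,\dots,A_n\rangle$. Two sets of atoms *agree* if they coincide on the intensional predicates of $P$. We call $P$

- *atomic-expressible* if there is an LDSR program whose streaming model at $t$ agrees with $A_t$, for every context, $I$ and $t$;
- *bound-expressible* if, in addition, its permanent part at every $i<t$ agrees with $A_i$;
- *full-expressible* if, in addition, $A_i$ has no intensional atoms for $i>t$.

These are the non-strict notions of [1], except that the order is available and one translation must serve all contexts.

We also consider programs that finish processing one input before they receive the next, much as in Statelog [14].

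**Definition 2.** Run an LDSR program as follows. Present $I_0\cup\{new\}$, and then empty sets for as long as the latest streaming model lacks the atom *ready*. Continue in the same way with $I_1\cup\{new\}$, and so on. The program $P$ is *expressible with waiting* if there is an LDSR program such that, for every context, $I$ and $t$, the wait for $I_t$ ends with a streaming model that agrees with $A_t$.

A *history* is a possibly empty input stream. For $u=\langle I_0,\dots,I_t\rangle$, let $f_\kappa(u)$ be the set of intensional atoms at point $t$ of $AS(P,u,t)$. We call $P$ *causal* if the intensional atoms of $A_t$ are always $f_\kappa(I_{|t})$.

An *evaluator* is a deterministic algorithm that receives $\kappa$, its stored string and the next input $I_t$. It returns $f_\kappa(I_{|t})$ and a new stored string.

**Proposition 1.** *A LARS<sub>D</sub> program is atomic-expressible if and only if it is causal and has an evaluator that stores $\mathrm{poly}(N)$ bits and takes $\mathrm{poly}(N)$ time per step. It is expressible with waiting if and only if the same holds with space in place of time.*

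This is an online form of the classical capture theorem for Datalog. All formal proofs are in Appendix B. The proposition leaves open when such an evaluator exists, and for that we use a purely combinatorial quantity.

**Definition 3.** Fix a context. A *test* is a pair $(v,a)$ of a nonempty history and a ground intensional atom. Its *value* on a history $u$ is 1 if $a\in f_\kappa(uv)$, and 0 otherwise. The *dimension* $d_\kappa$ is the largest $d$ such that some $d$ tests take all $2^d$ patterns of values as $u$ varies. The program has *polynomial dimension* if $d_\kappa\le\mathrm{poly}(N)$ for all contexts.

A *randomized reasoner with $m$ bits* for $\kappa$ is a probabilistic automaton with at most $2^m$ states that emits a set of atoms after each input. For every nonempty $u$ and every $a$, the last set emitted must be right about whether $a\in f_\kappa(u)$ with probability at least $2/3$. No computability, and no uniformity across contexts, is required.

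**Proposition 2.** *For every LARS<sub>D</sub> program and context, a randomized reasoner needs at least $d_\kappa/13$ bits.*

For example, the following stratified program $P_{rep}$ reports that the current extension of the stream predicate *cur* has occurred before (compare [7]):

$$
\begin{aligned}
@_T\,\mathit{diff}&\leftarrow cur(X),\ \neg@_T\,cur(X).\\
@_T\,\mathit{diff}&\leftarrow \neg cur(X),\ @_T\,cur(X).\\
seen&\leftarrow \boxplus^0@_{T'}\top,\ T+1\le T',\ \neg@_T\,\mathit{diff}.
\end{aligned}
$$

The formula $\boxplus^0@_{T'}\top$ binds $T'$ to the evaluation point. The program is causal. However, each subset of $C$ gives a one-step test for *seen*, and a history can list any family of subsets. So $d_\kappa\ge2^N$, and $P_{rep}$ is not expressible, even with waiting.

Table 1 summarizes the characterizations that follow.

**Table 1.** LARS<sub>D</sub> to LDSR, over ordered contexts.

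| Profile | Programs | Expressible exactly when |
|---|---|---|
| atomic, with waiting | normal LARS<sub>D</sub> | causal and of polynomial dimension |
| bound | stratified normal | settled (Definition 4) |
| full | stratified normal | settled, and nothing is derived after $t$ |

### 3.1 LARS<sub>D</sub> to LDSR

For normal programs, the bound of Proposition 2 is nearly attained by a deterministic algorithm.

**Theorem 1.** *Every normal LARS<sub>D</sub> program has an evaluator that, in each context, stores $(d_\kappa+1)\cdot\mathrm{poly}(N)$ bits and uses $(d_\kappa+1)^2\cdot\mathrm{poly}(N)$ space per step. The evaluator can be constructed from the program and need not be told $d_\kappa$.*

The obvious summary of a history records how its rules would react to every message from the future, and has exponential size. We replace it in three steps.

1. Normality yields a nondeterministic automaton, with states of polynomial length, that guesses and verifies the answer stream. Since the answer stream is unique, the automaton certifies negative answers as well as positive ones.
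2. Hence one test for each atom and pair of conflicting states determines the values of all tests.
3. The evaluator stores the values of a few of these tests, chosen so that Littlestone's algorithm predicts all the others correctly. Predictions reduce to reachability in a small power of the automaton.

Our main result follows.

**Theorem 2.** *For a normal LARS<sub>D</sub> program $P$, the following are equivalent.*

1. *$P$ is expressible in LDSR with waiting.*
2. *$P$ is causal and has, in every context, a randomized reasoner with $\mathrm{poly}(N)$ bits.*
3. *$P$ is causal and has polynomial dimension.*

*The LDSR program can be chosen with two strata, no temporary rules, and windows that look back one time point. Each wait lasts at most $2^{\mathrm{poly}(N)}$ time points, however long the stream is.*

Thus the argument used for $P_{rep}$ is complete: it applies to every causal normal LARS<sub>D</sub> program that is not expressible with waiting. Also, randomization cannot reduce the memory of such a program from superpolynomial to polynomial. The proofs of both theorems are unchanged if only some intensional predicates count as output.

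The bound and full profiles expose the past as well, which leads to a stronger form of causality.

**Definition 4.** A causal program is *settled* if there are functions $g_\kappa$ with $g_\kappa(u)\subseteq f_\kappa(u)$ such that, whenever $i<t$, the intensional atoms at point $i$ of $AS(P,I,t)$ are $g_\kappa(I_{|i})$.

**Theorem 3.** *A stratified normal program is bound-expressible if and only if it is settled. It is full-expressible if and only if it is settled and never derives an atom after the evaluation point.*

No waiting is involved here. Once the past is settled, each stratum can be evaluated with the past held fixed, whatever backward rules the program contains.

### 3.2 Limits of the characterization

Call $P$ *atomic-expressible with advice* if the LDSR program may use extra background relations, over finitely many fresh predicates, that depend only on $N$.

**Theorem 4.** *Let $\mathcal K$ be the class of causal normal LARS<sub>D</sub> programs of polynomial dimension.*

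1. *All programs in $\mathcal K$ are atomic-expressible with advice if and only if PSPACE ⊆ P/poly. A single stratified program witnesses the "only if" direction.*
2. *If PTIME = PSPACE, all programs in $\mathcal K$ are atomic-expressible.*

So a proof of Theorem 2 without waiting would give PSPACE ⊆ P/poly, and a refutation would give PTIME ≠ PSPACE. The witness writes a table of a PSPACE-complete language along the timeline, and looks the current input up in it. The table carries almost no information, but is costly to recompute.

**Theorem 5.** *There are causal LARS<sub>D</sub> programs $P_1$ and $P_2$, each normal except for the single rule $\Diamond sel\leftarrow$, such that:*

1. *$P_1$ has dimension $O(N)$ and is not expressible with waiting;*
2. *$P_2$ has error-free reasoners with $N+1$ bits, and is expressible with waiting only if PSPACE = EXPTIME.*

Both programs use the minimality of answer streams to verify a condition at all time points at once.

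Finally, no decidable fragment can replace the semantic criterion.

**Proposition 3.** *It is undecidable whether a causal stratified normal program is atomic-expressible, and also whether it is expressible with waiting.*

## 4 Conclusion

Over finite ordered sets of constants known in advance, causality and dimension determine whether a normal LARS<sub>D</sub> program is expressible in LDSR with waiting. The dimension also determines, up to a factor $\mathrm{poly}(N)$, how many bits any reasoner must store. These results concern expressiveness and memory. The waits can be exponential, and Theorem 4 gives evidence that they cannot be removed in general.

We have not treated strict expressibility, or constants that are not announced in advance. It also remains open whether the gap between the two complexity assumptions for translations without waiting or advice can be closed.

## A Details on the translations

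### A.1 From machines to programs

A *machine* is a polynomial-time function that maps $B$, a state in $\{0,1\}^{N^k}$ and an input set to a new state and a set of output atoms. It starts in the all-zero state and makes one step per time point.

**Lemma 1.** *For every machine there are an LDSR program and a stratified normal LARS program that derive, at each point $i$, exactly the machine's outputs at $i$ and some auxiliary atoms. For LARS this holds at every evaluation point. The auxiliary atoms depend only on $B$, the state before $i$, whether $i=0$, and, if the machine reads its input, $I_i$. The LDSR program has two strata and only permanent rules, and looks back one time point.*

*Proof.* Datalog with negation on extensional predicates expresses every polynomial-time query on finite structures with *first*, *next* and *last* [15]. Take such a program that computes, from $B$, the input and a $k$-ary relation `old` coding the state, three things: the outputs, the new state `one`, and its complement `zero`. Replace each negated `old` atom by an `oldzero` atom, and add the following rules, where `Xs` abbreviates `X1,...,Xk`:

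```
tick.     const(X) :- first(X).     const(Y) :- next(X,Y).
old(Xs)     :- one(Xs) in {1}.
oldzero(Xs) :- zero(Xs) in {1}.
oldzero(Xs) :- const(X1), ..., const(Xk), not tick in {1}.
```

Add `const` atoms where safety requires them. Only extensional predicates and `tick` are negated, so two strata suffice. By induction on $i$, the relations `old` and `oldzero` code the state before $i$ and its complement.

For LARS, replace each atom $a$ by $@_Ta$, each `a in {1}` by $@_{T-1}a$, and `not` by $\neg$. The same induction applies. ∎

### A.2 From normal programs to automata

Fix a normal program, a context, an input and an evaluation point. Identify a candidate answer stream with its set of pairs $(a,i)$, where $a$ is an intensional atom true at $i$. For such sets $J$ and $M$, consider the ground rules whose positive body formulas hold in $J$ and whose body formulas $\neg\beta$ hold in $M$. Let $\Phi(J,M)$ be the set of pairs named by their heads. This operator is monotone in $J$.

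**Lemma 2.** *$M$ is an answer stream if and only if it is the least fixpoint of $\Phi(\cdot,M)$.*

*Proof.* Let $J\subseteq M$. Positive formulas true in $J$ are true in $M$, and negations of positive formulas true in $M$ are true in $J$. Hence $J$ satisfies the reduct for $M$ exactly when $\Phi(J,M)\subseteq J$. By monotonicity there is a least set with this last property, and it is the least fixpoint. ∎

As in Datalog, it follows that a stratified normal program has exactly one answer stream, obtained by taking least fixpoints stratum by stratum.

**Rule automata.** Let the evaluation point be the last point $n$. An *instance* $\gamma$ of a rule $r$ replaces its ordinary variables by constants and keeps its time variables. There are $\mathrm{poly}(N)$ instances. Write $a_\gamma$ for the head atom of $\gamma$.

Given $\gamma$, $J$, $M$ and a point $j$, form the word whose $i$-th letter is $(x_i,y_i,z_i)$, where:

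- $x_i$ has one bit for each occurrence of an intensional atom in a positive body formula, giving its truth at $i$ in $J$;
- $y_i$ has one bit for each other atom occurrence in the body, giving its truth at $i$ according to $I_i$, $B$ and $M$;
- $z_i=1$ exactly when $i=j$.

Consider the statement that some values of the time variables make $\gamma$ put $(a_\gamma,j)$ into $\Phi(J,M)$. The clauses of Section 2.1 translate it into a first-order sentence about this word, with variables for the current point and the ends of the current interval. The sentence depends only on $r$. First-order properties of words are effectively regular [16], so a fixed deterministic automaton $D_r$ recognizes it. By positivity, changing $x$-bits from 0 to 1 preserves acceptance.

**Lemma 3.** *For a normal LARS<sub>D</sub> program and a context $\kappa$, there is a nondeterministic automaton that reads input sets and whose final states carry sets of atoms, such that:*

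1. *states have $\mathrm{poly}(N)$ bits, and initial states, transitions, final states and the sets they carry are computable from $\kappa$ in space $\mathrm{poly}(N)$;*
2. *every nonempty history $u$ has an accepting run, and every accepting run on $u$ ends in a state carrying $f_\kappa(u)$.*

*Proof.* Let $u=\langle I_0,\dots,I_n\rangle$. For a candidate $M$ we define a propositional Horn program $H(M)$. Its atoms are the pairs $(a,i)$ and auxiliary atoms $L(\gamma,\sigma,i)$ and $R(\gamma,\sigma,i)$. Here $\gamma$ is an instance of a rule $r$, $\sigma$ is a state of $D_r$, and $0\le i\le n+1$.

The facts are $L(\gamma,\sigma,0)$ for the initial state $\sigma$, and $R(\gamma,\sigma,n+1)$ for each accepting $\sigma$. For a bit vector $x$, let $x[i]$ list the pairs $(a,i)$ for the occurrences that $x$ sets to 1. The clauses of *step $i$*, for $0\le i\le n$ and all $\gamma,\sigma,x$, are

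$$
\begin{aligned}
L(\gamma,\sigma',i+1)&\leftarrow L(\gamma,\sigma,i),\ x[i]\\
R(\gamma,\sigma,i)&\leftarrow x[i],\ R(\gamma,\sigma',i+1)\\
(a_\gamma,i)&\leftarrow L(\gamma,\sigma,i),\ x[i],\ R(\gamma,\sigma'',i+1),
\end{aligned}
$$

where $\sigma'$ and $\sigma''$ are the successors of $\sigma$ on $(x,y_i,0)$ and $(x,y_i,1)$.

Fix a set $J$ of pairs and close the facts under the first two kinds of clauses. A clause of the third kind for $\gamma$ then fires at $j$ exactly when $D_r$ accepts some word marked at $j$ whose $x$-bits are at most those given by $J$. By upward closure, this means that $D_r$ accepts the word for $J$ itself. So the pairs in the least model of $H(M)$ form the least fixpoint of $\Phi(\cdot,M)$.

By Lemma 2, it suffices to guess a set $Z$ of atoms, let $M$ be its set of pairs, and verify that $Z$ is the least model of $H(M)$. This holds exactly when $Z$ is a model and has a linear order in which every atom is *justified*: it is a fact, or the head of a clause whose body atoms are earlier members of $Z$.

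Let $V_i$ consist of the pairs at $i$ and the auxiliary atoms with index $i$ or $i+1$. The clauses of step $i$ mention only $V_i$, and depend only on $I_i$, $B$ and the pairs of $M$ at $i$. Before reading $I_i$, the automaton holds the auxiliary atoms of $Z$ with index $i$ (omitting the index), a linear order on them, and marks on those already justified. On reading $I_i$ it does the following.

- It guesses the rest of $Z\cap V_i$, and a linear order on $Z\cap V_i$ extending the stored one.
- It checks the clauses of step $i$ and marks the atoms that they justify.
- It requires all guessed pairs at $i$, and all stored atoms with index $i$, to be marked.
- It keeps the data for index $i+1$, and carries the set $\{a:(a,i)\in Z\}$.

Initial states contain the $L$-facts, and only these are marked. Final states contain the $R$-facts, and all their other atoms are marked.

A global order gives an accepting run by restriction. Conversely, two linear orders that agree on their common elements have a common linear extension. Since $(V_0\cup\dots\cup V_i)\cap V_{i+1}=V_i\cap V_{i+1}$, the orders of an accepting run merge, one after another, into a global order that justifies every atom.

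So the sets $M$ guessed by accepting runs are exactly the answer streams, and there is exactly one of these. This proves (2). Claim (1) holds because $|V_i|\le\mathrm{poly}(N)$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Suppose that an LDSR program expresses $P$, with or without waiting. It produces its answer to $I_t$ before it sees later inputs, so $P$ is causal (compare Lemma 1 of [1]).

Let $w$ be the largest distance in its literals. An evaluator stores the permanent parts of the last $w$ time points, which take $\mathrm{poly}(N)$ bits. From these it computes the next streaming model in polynomial time. To evaluate built-ins it may take the constants not occurring in $P$ to be small integers, since $f_\kappa$ is invariant under renaming them. With waiting, it repeats this computation until *ready* appears, reusing its space.

Conversely, a polynomial-time evaluator with polynomial storage is a machine, so Lemma 1 and causality give a translation. A polynomial-space evaluator is simulated by a machine whose state is the evaluator's configuration. The machine loads the input when *new* is present, and performs one computation step per time point. When the evaluator halts, the machine outputs the answer and *ready*. Lemma 1 again applies. There are $2^{\mathrm{poly}(N)}$ configurations, which bounds each wait. ∎

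### B.2 Proof of Proposition 2

Take $d$ tests that realize all patterns, and for each $z\in\{0,1\}^d$ a history $u_z$ with pattern $z$. Let $Z$ be uniform in $\{0,1\}^d$, and let $Y$ be the state of an $m$-bit reasoner after $u_Z$. Continuing with the $j$-th test recovers $Z_j$ from $Y$ with error at most $1/3$. By Fano's inequality, $H(Z_j\mid Y)\le h(1/3)$, where $h$ is the binary entropy. Therefore

$$m\ \ge\ H(Z)-H(Z\mid Y)\ \ge\ d\,(1-h(1/3))\ \ge\ d/13. \qquad ∎$$

### B.3 Proof of Theorem 1

Fix $\kappa$, write $d=d_\kappa$, and take the automaton of Lemma 3. Code its states, its letters and the atoms by $s=\mathrm{poly}(N)$ bits each. We use Savitch's theorem [17]: nondeterministic space $S$ is contained in deterministic space $O(S^2)$.

Let $Q(u)$ be the set of states reachable from an initial state on $u$. Say that a state $p$ *certifies* the value 1 for the test $(v,a)$ if some path labelled $v$ leads from $p$ to a final state whose set contains $a$. It certifies 0 if some such path leads to a final state whose set omits $a$. Lemma 3(2) gives, for $b\in\{0,1\}$:

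> (★) The test $(v,a)$ has value $b$ on $u$ if and only if some $p\in Q(u)$ certifies $b$ for it.

**Step 1: a determining family of tests.** Call $e=(p,q,a)$ a *key* if, for some nonempty $v$, the state $p$ certifies 1 and $q$ certifies 0 for $(v,a)$. Such words $v$ label paths in the product of the automaton with itself. Let $v_e$ be the label of the lexicographically first among the shortest such paths. Then $|v_e|\le2^{2s}$.

In space $\mathrm{poly}(N)$ we can decide whether a pair of states reaches a suitable final pair in a given number of steps, at most $2^{2s}$. So we can recognize keys and generate $v_e$ greedily, letter by letter, in that space. In the same space we can decide whether a state certifies a value for $(v_e,a)$, or for $(xv_e,a)$ where $x$ is a letter.

Let $\chi_u(e)$ be the value of $(v_e,a)$ on $u$.

**Claim 1.** *A test $(v,a)$ has value 1 on $u$ if and only if some state $p$ certifies 1 for it and satisfies $\chi_u(e)=1$ for all keys of the form $e=(p,q,a)$.*

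Suppose that the value is 1. By (★), some $p\in Q(u)$ certifies it. For every key $e=(p,q,a)$, this $p$ also certifies 1 for $(v_e,a)$. Hence $\chi_u(e)=1$ by (★).

Suppose that the value is 0. Some $q\in Q(u)$ certifies it. If $p$ is any state certifying 1 for $(v,a)$, then $e=(p,q,a)$ is a key. Since $q$ certifies 0 for $(v_e,a)$, we get $\chi_u(e)=0$. This proves the claim.

Let $\mathcal F$ be the set of all vectors $\chi_u$. They have at most $2^{3s}$ coordinates, and no $d+1$ coordinates take all patterns. The Sauer–Shelah lemma [18] bounds such a family on $m$ coordinates by $\sum_{i\le d}\binom mi\le(m+1)^d$. Hence

$$\log_2|\mathcal F|\ \le\ \ell:=(3s+1)\,d .$$

**Step 2: short names.** A *sample* $K$ is a list of pairs $(e,b)$ of a key and a bit. Let $\mathcal F_K$ be the set of $\chi\in\mathcal F$ with $\chi(e)=b$ for all $(e,b)\in K$. Define a predicate by recursion:

- $\mathrm{Rank}(K,0)$ holds if $\mathcal F_K\neq\emptyset$;
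- $\mathrm{Rank}(K,r+1)$ holds if some key $e$ satisfies both $\mathrm{Rank}(K+(e,0),r)$ and $\mathrm{Rank}(K+(e,1),r)$.

By induction, $\mathrm{Rank}(K,r+1)$ implies $\mathrm{Rank}(K,r)$, and $\mathrm{Rank}(K,r)$ implies $|\mathcal F_K|\ge2^r$. Let $\mathrm{rk}(K)\le\ell$ be the largest $r$ for which the predicate holds, or $-1$ if there is none. This is the Littlestone dimension of $\mathcal F_K$. Define the *prediction* $h_K$ by

$$h_K(e)=1\iff \mathrm{rk}(K+(e,1))\ge\mathrm{rk}(K).$$

**Claim 2.** *If $\chi\in\mathcal F_K$ and $h_K(e)\ne\chi(e)$, then $0\le\mathrm{rk}(K+(e,\chi(e)))<\mathrm{rk}(K)$.*

The rank is nonnegative because $\chi$ fits the extended sample. If $\chi(e)=1$, the strict inequality is the definition of $h_K(e)=0$. If $\chi(e)=0$, then $\mathrm{rk}(K+(e,1))\ge\mathrm{rk}(K)$. The same inequality for $(e,0)$ would give $\mathrm{Rank}(K,\mathrm{rk}(K)+1)$, which is impossible. This proves the claim.

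To *name* a vector $\chi\in\mathcal F$, start with the empty sample. While $h_K\neq\chi$, append $(e,\chi(e))$ for the first key $e$ on which they differ. By Claim 2 this stops after at most $\ell$ rounds, with $h_K=\chi$. The name $K$ has at most $\ell(3s+1)$ bits.

**Step 3: computing predictions.** Let $K$ consist of pairs $(e_j,b_j)$ for $1\le j\le k$, and let $a_j$ be the atom of $e_j$. By (★), $\mathcal F_K\ne\emptyset$ exactly when there are a history $u$ and states $p_1,\dots,p_k\in Q(u)$ such that each $p_j$ certifies $b_j$ for $(v_{e_j},a_j)$.

A nondeterministic procedure guesses $u$ letter by letter, together with $k$ runs on it, and keeps only the $k$ current states. At the end it checks the certifications as in Step 1. It uses $(k+1)\cdot\mathrm{poly}(N)$ space. Hence nonemptiness is decidable in deterministic space $(k+1)^2\cdot\mathrm{poly}(N)$.

We compute $\mathrm{rk}(K)$ by trying $r=0,1,\dots$ until the predicate fails, so $\ell$ need not be known. The recursion has depth at most $\ell+1$, and keeps one key and $O(1)$ further bits per level. When $|K|\le\ell$, computing $h_K(e)$ involves only samples of length at most $2\ell+2$. It therefore takes space $(d+1)^2\cdot\mathrm{poly}(N)$.

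**Step 4: the evaluator.** After a history $u$, the evaluator stores the name $K$ of $\chi_u$. For the empty history it obtains this name in its first step, computing coordinates directly from (★) and the initial states.

On input $x$ it outputs the atoms $a$ for which the test $(x,a)$ has value 1 on $u$. For a key $e=(p,q,a)$, the coordinate $\chi_{ux}(e)$ is the value of $(xv_e,a)$ on $u$. By Claim 1, both kinds of value are computed by looping over pairs of states and calling $h_K$. The evaluator thus runs the naming procedure for $\chi_{ux}$, recomputing coordinates whenever they are needed, and then replaces $K$ by the result. No vector of $\mathcal F$ is ever written down, and the stated bounds follow. ∎

### B.4 Proof of Theorem 2

Statement (1) implies (2) by Proposition 1, since an evaluator with polynomial storage gives an error-free reasoner. Statement (2) implies (3) by Proposition 2. Under (3), Theorem 1 gives an evaluator with polynomial storage and space, and Proposition 1 gives (1). The form of the translation and the bound on the waits come from Lemma 1 and Section B.1. ∎

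### B.5 Proof of Theorem 3

The permanent part of an LDSR program at $i$ depends only on $\kappa$ and $I_{|i}$, and is contained in the streaming model at $i$. So bound-expressible programs are settled.

Conversely, let $P$ be stratified, normal and settled. We build a machine that outputs both $f_\kappa(I_{|t})$ and $g_\kappa(I_{|t})$. For each instance of each rule $r$, it stores the state of $D_r$ after the unmarked points $0,\dots,t-1$. All intensional bits at a point $i<t$ are taken from $g_\kappa(I_{|i})$.

On reading $I_t$, consider the streams $I_{|t}$ and $I_{|t}\langle\emptyset\rangle$, each evaluated at its last point. In both, the answer stream is given by $g_\kappa$ before $t$. At $t$ it contains $f_\kappa(I_{|t})$ in the first case and $g_\kappa(I_{|t})$ in the second. We compute it at the one or two points from $t$ on, stratum by stratum.

With the lower strata fixed, the atoms of a stratum form the least fixpoint of a monotone operator $\Psi$. Split this fixpoint into its part $M^-$ before $t$ and the rest $M^+$. Let $\Psi^+(Z)$ be the part of $\Psi(M^-\cup Z)$ from $t$ on. Then $M^+$ is a fixpoint of $\Psi^+$, so it contains the least fixpoint $Z_0$. By monotonicity, $\Psi(M^-\cup Z_0)\subseteq M^-\cup Z_0$, which forces $Z_0=M^+$.

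The operator $\Psi^+$ is computable in polynomial time: run each $D_r$ from its stored state over the remaining points, with each possible mark. So the machine computes both outputs, and then updates its stored states, in polynomial time.

Lemma 1 gives an LDSR program that derives copies $p^f$ and $p^g$ of each intensional predicate $p$. Add a permanent rule copying $p^g$ to $p$, and a temporary rule copying $p^f$ to $p$. Since $g_\kappa\subseteq f_\kappa$, this program bound-expresses $P$. The statement on the full profile now follows from its definition. ∎

### B.6 Proof of Theorem 4

Let $P\in\mathcal K$. By Theorem 1, the step function of its evaluator has outputs of polynomial length and is computable in polynomial space. Make it total by aborting computations that loop or exceed these bounds. Each output bit is then a PSPACE predicate.

If PTIME = PSPACE, Proposition 1 gives (2). If PSPACE ⊆ P/poly, the step function has a circuit of polynomial size for each $N$. Supply this circuit as advice, and apply Lemma 1 to the machine that evaluates it.

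For the converse, let $L\subseteq\{0,1\}^*$ be PSPACE-complete. Consider a machine that ignores its input and enumerates $L\cap\{0,1\}^N$ in polynomial space, one computation step per time point. On finding a word $w\in L$, it outputs *hit* and the atoms $word(c_j)$ with $w_j=1$. From some time $t_N\le2^{\mathrm{poly}(N)}$ on, it stays in one state and outputs nothing. Let $P_L$ be its LARS program from Lemma 1, together with

$$
\begin{aligned}
@_T\,\mathit{diff}&\leftarrow cur(X),\ \neg@_T\,word(X).\\
@_T\,\mathit{diff}&\leftarrow\neg cur(X),\ @_T\,word(X).\\
yes&\leftarrow\boxplus^0@_{T'}\top,\ T\le T',\ @_T\,hit,\ \neg@_T\,\mathit{diff}.
\end{aligned}
$$

This program is stratified, normal and causal. The set $f_\kappa(u)$ depends only on the last input and on $\min(|u|,t_N+2)$. So any family of tests takes at most $t_N+3$ patterns, and $P_L\in\mathcal K$.

Suppose that $P_L$ is atomic-expressible with advice. For each $N$, record the advice and the permanent parts in the window of the LDSR program after $t_N$ empty inputs. This takes $\mathrm{poly}(N)$ bits. One more step, on the input $\{cur(c_j):w_j=1\}$, decides in polynomial time whether $w\in L$. Hence $L\in$ P/poly, and so PSPACE ⊆ P/poly. ∎

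### B.7 Proof of Theorem 5

**A general construction.** Let $x_i$ be the truth value at $i$ of a nullary stream atom *bit*. Consider a recurrence

$$z_i=\varphi_i\bigl(z_{l(i)},\,z_{r(i)},\,x_{r(i)},\,x_i\bigr).$$

For $0<i<2^N$, we assume that the indices $l(i),r(i)<i$ and the Boolean function $\varphi_i$ are computable in polynomial time from $B$ and $i$. For $i=0$ and $i\ge2^N$ we put $l(i)=r(i)=0$, and let $\varphi_i$ be constantly 1 and constantly 0, respectively. The recurrence has exactly one solution.

Take a machine that ignores its input and whose state before point $i$ is $\min(i,2^N)$. At $i$ it outputs a nullary atom $gate_{\varphi_i}$. It outputs $l_b(c_j)$ if the $j$-th bit of $l(i)$ is $b$, and similarly $r_b(c_j)$. If $i<2^N$, it also outputs $id_b(c_j)$ when the $j$-th bit of $i$ is $b$. The *lower rules* are its LARS program and

$$@_T\,val_0\leftarrow\neg@_T\,val_1.\qquad @_T\,val_1\leftarrow\neg@_T\,val_0.$$

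Write $bit^1$ for $bit$ and $bit^0$ for $\neg bit$. The *upper rules* are the following, for $\delta\in\{l,r\}$, all bits $b,b_1,\dots,b_4$, and all Boolean functions $\varphi$ of four arguments:

$$
\begin{aligned}
\Diamond sel&\leftarrow\\
@_T\,eq^\delta(X)&\leftarrow\Diamond(sel\wedge\delta_b(X)),\ @_T\,id_b(X)\\
@_T\,all^\delta(X)&\leftarrow \mathit{first}(X),\ @_T\,eq^\delta(X)\\
@_T\,all^\delta(Y)&\leftarrow next(X,Y),\ @_T\,all^\delta(X),\ @_T\,eq^\delta(Y)\\
@_T\,at^\delta&\leftarrow last(X),\ @_T\,all^\delta(X)\\
sat&\leftarrow\Diamond(at^l\wedge val_{b_1}),\ \Diamond(at^r\wedge val_{b_2}\wedge bit^{b_3}),\\
&\qquad\Diamond(sel\wedge bit^{b_4}\wedge gate_\varphi\wedge val_{\varphi(b_1,b_2,b_3,b_4)})\\
@_T\,a&\leftarrow sat\qquad\text{for } a\in\{sel,\ eq^\delta(X),\ all^\delta(X),\ at^\delta\}.
\end{aligned}
$$

Finally, add $sat\leftarrow\neg sat$.

This last rule forces *sat* at the evaluation point $t$ in every model, and so belongs to the reduct of no model. Let $U$ consist of *sat* at $t$ and of all atoms over $sel,eq^\delta,all^\delta,at^\delta$ at all points. Every model contains $U$, and $U$ satisfies all upper heads. So the upper part of an answer stream is exactly $U$.

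The lower rules mention no upper predicates, and the upper rules have positive bodies and heads over upper predicates. Hence $M\cup U$ is an answer stream exactly when two conditions hold:

1. $M$ is an answer stream of the lower rules. That is, it consists of the machine's atoms and exactly one of $val_0,val_1$ at each point.
2. Given $M$, no proper subset of $U$ satisfies the upper rules.

A proper subset that satisfies the upper rules must omit *sat* and contain *sel* at some point $i$. So one exists exactly when, for some $i$, the closure of "*sel* at $i$" under the other upper rules omits *sat*. Before *sat* is used, this closure puts $at^l$ exactly at $l(i)$ and $at^r$ exactly at $r(i)$. It therefore contains *sat* exactly when the chosen values obey the recurrence at $i$.

The program is thus in LARS<sub>D</sub> and causal. Its answer at $t$ consists of fixed atoms, the machine's atoms at $t$, and $val_{z_t}$.

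**The program $P_1$.** Let $W=2^{N-1}$. Put $z_i=1$ for $i<W$, and $z_i=z_{i-1}\wedge(x_{i-W}\leftrightarrow x_i)$ for $W\le i<2W$. Then $z_{2W-1}$ says that the first $W$ input bits equal the next $W$. An evaluator must store different strings after different first halves, and so needs at least $W$ bits. By Proposition 1, $P_1$ is not expressible with waiting.

To bound the dimension, fix $d$ tests and group the histories $u$ by $j=\min(|u|,2^N)$. Within a group, a test $(v,a)$ is constant unless $a\in\{val_0,val_1\}$ and $t=j+|v|-1$ lies in $[W,2W)$. In that case its value is determined by $z_t$, which says that $x_{i-W}=x_i$ for $W\le i\le t$. These equations are of three kinds.

- Those with both bits in $u$ form a condition on $u$ that is the same for all the tests.
- Those with both bits in $v$ form a condition on $v$ alone.
- The others say that a word $w(v)$, read off $v$, is a prefix of $x_{\max(0,j-W)}\cdots x_{j-1}$.

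If some of these tests have $z_t=1$, choose one whose word $w^*$ is longest. Another of them then has $z_t=1$ exactly when its condition on $v$ holds and its word is a prefix of $w^*$. So each group produces at most $d+1$ patterns. If all patterns occur, then $2^d\le(2^N+1)(d+1)$, which gives $d=O(N)$.

**The program $P_2$.** Let $L$ be EXPTIME-complete. For a word $w$ and a suitable $N=\mathrm{poly}(|w|)$, the usual tableau circuit deciding whether $w\in L$ fits into $2^N$ gates of fan-in at most two. We can number them topologically, with gate 0 the constant 1 and gate $2^N-1$ the output. The type and inputs of gate $i$ are computable in polynomial time from $w$ and $i$.

Let $B$ encode $w$, and let $z_i$ be the value of gate $i$. In contexts that encode no suitable word, use constant gates. The answer at $t$ depends only on $\kappa$ and $\min(t,2^N)$, so a reasoner with $N+1$ bits suffices. If $P_2$ is expressible with waiting, Proposition 1 gives a polynomial-space evaluator. Running it on $2^N$ empty inputs decides $L$ in polynomial space. ∎

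### B.8 Proof of Proposition 3

Given a Turing machine, Lemma 1 provides a program that derives *on* exactly when the Turing machine halts on the empty input within $N$ steps. Add the rules of $P_{rep}$, with *on* as an extra body atom in the rule for *seen*. The result is causal, stratified and normal.

If the Turing machine never halts, neither *seen* nor *diff* ever holds at the evaluation point. The program is then atomic-expressible by Proposition 1. If the Turing machine halts, then $d_\kappa\ge2^N$ for all large $N$. By Theorem 2 the program is then not expressible, even with waiting. ∎
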